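# Slab-preserving online support vector machine: the optimal error exponent with a free bias in fixed feature dimension d ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online support vector machine (SVM) retains a small part of its data and trains on that part. For the pinball SVM with an unregularized bias, Gu et al. stated that a kernel convex hull of tolerance $\varepsilon$ loses at most $2C\sqrt{C\varepsilon}$ in the full objective. This paper determines how small the loss can be for a given amount of memory. For bounded features of fixed dimension $d\ge3$ and fixed $C$, a deterministic one-pass rule retains $M$ weighted points and loses at most $M^{-\gamma}$, up to logarithms of the stream length, where
$$\gamma=\frac12+\frac1{2d}+\frac2{d+1}.$$
For the linear kernel, no randomized one-pass algorithm has a larger exponent, whatever it stores. For a fixed Gaussian kernel on the unit ball of $\mathbb R^d$, $d\ge3$, the optimal exponent is shown to lie between $\frac12+\frac3{2d}$ and $\gamma$. The results hold for every pinball parameter in $[0,1]$, including the hinge loss. They concern memory and accuracy, not running time.

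**Keywords** Online learning · Support vector machine · Pinball loss · Coreset · Discrepancy

## 1 Introduction

A classifier for network traffic receives more examples than it can store. It must decide which ones to discard before the later examples are known. The basic question is how much of the training objective these decisions cost.

Gu, Ni, Fan and Wang [1] study this question for the pinball SVM [2]. Following Nandan et al. [3], they retain the vertices of an approximate convex hull in feature space. Their Theorem 4 bounds the excess objective by $2C\sqrt{C\varepsilon}$. It does not bound the number of retained points, and Sect. 2 shows that it can fail for a general feature map.

Other work relates the error to the size $M$ of a summary. Random sampling approximates the objective at the rate $M^{-1/2}$, and sharp dimension-free forms of this bound are known [4, 5]. Andoni et al. [6] study streaming linear SVMs whose bias is regularized. In that model $O(1/\eta)$ sampled points give excess $\eta$, and their lower bounds for optimization do not exceed order $\eta^{-1/2}$. They also ask about nonlinear kernels. Li, Lin and Woodruff [7], building on Matoušek [8], estimate the linear SVM objective in dimension $d$ at the rate $M^{-1/2-3/(2d)}$, up to logarithms, and prove this optimal for estimating objective values. To our knowledge, no better rate has been published for optimization with a free, that is, unregularized, bias.

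A free bias creates a specific difficulty. If a slab between two parallel hyperplanes contains few points, the objective is nearly linear in the bias across that slab. A small error in the mass on one side can then move the optimal bias across the whole slab. We show that few independent slabs of this kind matter, so the reduced set can treat them exactly.

For fixed $d\ge3$, fixed $C$ and data in the unit ball, the results are as follows, with logarithmic factors omitted.

1. With $d$-dimensional features, $M$ weighted points give excess $M^{-\gamma}$, deterministically and after every arrival (Theorem 4). The exponent exceeds that of [7] by $\frac{d-1}{d(d+1)}$.
2. With a fixed Gaussian kernel, $M$ weighted points give excess $M^{-1/2-3/(2d)}$ (Theorem 5). For dense data and the same number of points as the hull of [1], this is $\varepsilon^{(d+3)/8}$ in place of $\varepsilon^{1/2}$.
3. For both the linear and the Gaussian kernel, every one-pass algorithm with $S$ bits has worst-case excess at least $S^{-\gamma}$ (Theorem 7).

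Section 2 recalls the model and the tools used. Section 3 describes the method, and Sect. 4 proves the bounds. Section 5 compares them with earlier guarantees, and Sect. 6 concludes.

## 2 Related works

Let $(x_i,y_i)$, $1\le i\le N$, be data with $y_i=\pm1$, and let $\phi$ be a feature map with $\|\phi(x)\|\le1$. The pinball loss is $L_\tau(u)=\max\{u,-\tau u\}$, where $0\le\tau\le1$. For $C>0$ the full objective is
$$F_1(w,b)=\frac12\|w\|^2+\frac CN\sum_{i=1}^NL_\tau\big(1-y_i(\langle w,\phi(x_i)\rangle+b)\big).\tag{1}$$
A reduced set replaces the weights $1/N$ by nonnegative weights, at most $M$ of which are nonzero. Call its objective $F_2$, and let $(w_j^*,b_j^*)$ be any minimizer of $F_j$. The quantity bounded in [1, Theorem 4] is the excess
$$\mathcal E=F_1(w_2^*,b_2^*)-F_1(w_1^*,b_1^*).$$
Our weights sum to one, so comparison with $(w,b)=(0,0)$ gives $\|w_j^*\|\le\sqrt{2C}$. We will use the identity
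$$L_\tau(1-yv)=(1+\tau)(v-y)_+-a_y(v-y),\qquad a_{+1}=1,\quad a_{-1}=\tau.\tag{2}$$

In [1], every feature vector lies within $\sqrt\varepsilon$ of the convex hull of the retained vectors of its class. This condition alone does not control $\mathcal E$. Take $\phi(x)=x$, $C=12$ and $\tau<1/4$, with positive points $0,\frac12,1$ and negative points $0,-\frac12,-1$. The exact hulls, for which $\varepsilon=0$, discard $\pm\frac12$. Both objectives are even in $b$, so $b=0$ minimizes them for each $w$. Whether the four vertices keep weight $1/6$ or absorb the discarded mass and get weight $1/4$, we find $w_2^*=1$. On $[1,2]$ the derivative of $F_1(w,0)$ is $w-2+4\tau$. Hence $\mathcal E\ge(1-4\tau)^2/2>0$, and a different selection rule is needed.

Our rule belongs to the discrepancy approach to data reduction [8–11]. We write $\lesssim$ for inequality up to a constant depending on $d$, and we use four known results.

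**(T1) Partial colouring [12, Theorem 4].** Let $V\subset\mathbb R^n$ be a subspace of dimension at most $n/32$, and let $v_1,\dots,v_T\in\mathbb R^n$. Some $\xi\in[-1,1]^n\cap V^\perp$ has at least $n/4$ coordinates equal to $-1$ and satisfies
$$|\xi\cdot v_j|\le4\sqrt{\log(32T)}\,\operatorname{dist}(v_j,V)\quad\text{for all }j.$$
To obtain this form, use threshold zero on a basis of $V$ and threshold $4\sqrt{\log(32T)}$ on the projections of the $v_j$ to $V^\perp$. Let the tolerance in [12] tend to zero, and replace $\xi$ by $-\xi$ if necessary.

**(T2) Haussler's packing lemma [11, Lemma 5.14].** Given $n$ points in $\mathbb R^d$ and $0<r\le1$, there are $O(r^{-d})$ open halfspaces such that every open halfspace differs from one of them on at most $rn$ points.

**(T3) Double large sieve [13, Lemma 2.4].** Let $P,P'$ be positive measures of mass at most one on a fixed ball of $\mathbb R^{d+1}$, and let $|\omega|\ge1$. If they give mass at most $p$ and $p'$, respectively, to every ball of radius $1/|\omega|$, then
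$$\Big|\iint e^{i\omega X\cdot Y}\,dP(X)\,dP'(Y)\Big|^2\lesssim|\omega|^{d+1}pp'.$$
The statement for measures follows from the one for finite sums by approximation.

**(T4) Sign patterns [14, Theorem 6.2.1].** Any $m\ge1$ polynomials of degree at most $D\ge1$ on $\mathbb R^d$ have $O((Dm)^d)$ sign patterns.

## 3 Slab-preserving online SVM

In this section and in Sect. 4.1, the features lie in the closed unit ball $\mathbb B\subset\mathbb R^d$, with $d\ge3$, and we write $x$ for $\phi(x)$. This covers every bounded kernel of rank at most $d$. Each class is reduced separately.

### 3.1 Two measures of approximation

**Definition 1 (halfspace error).** For positive measures $\mu,\nu$ of equal mass on $\mathbb B$, let
$$\Delta(\mu,\nu)=\sup_H\Big\|\int_H(x,1)\,d(\mu-\nu)\Big\|,$$
where $H$ ranges over open halfspaces.

**Definition 2 (slab error).** Let $\Lambda(\mu,\nu)$ be the least $\Lambda\ge0$ such that
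$$\nu(u\cdot x>s+t)\le\mu(u\cdot x>s)+\Lambda/t\tag{3}$$
for all unit vectors $u$, all $s\in\mathbb R$ and all $t>0$, and such that the same holds with $\mu$ and $\nu$ exchanged.

For $t>2$, inequality (3) holds without its last term. Both errors scale with the mass and are subadditive when pairs of measures are added. Both $\Delta$ and $\sqrt\Lambda$ satisfy the triangle inequality. For the latter, split $t$ in proportion to the square roots of the two errors.

A *hyperplane* will mean a function $g(x)=u\cdot x-s$ with $\|u\|=1$ and $|s|\le2$. The distance between two hyperplanes is $\|u-u'\|+|s-s'|$, which bounds $|g-g'|$ on $\mathbb B$. The slab of half-width $t$ is $T(g,t)=\{x:|g(x)|<t\}$.

### 3.2 Construction of the method

#### 3.2.1 Compute one reduction

Let $\mu=\sum p_i\delta_{x_i}$ be a probability measure with $n$ atoms, where $n$ exceeds a constant depending on $d$. Put $K=n/\log^4n$ and
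$$r=K^{-1/d},\qquad t_1=K^{-2/(d+1)},\qquad m_t=\frac{K^{-\gamma}}t=r^{(d+1)/2}\,\frac{t_1}t.\tag{4}$$

*Groups.* At least $n/2$ atoms have weight at most $2/n$; call them light. Take nested cubical grids whose cell diameters are consecutive powers of two. Start at the largest such diameter below $1/n$, and end at the first one for which at most $n/256$ cells meet $\mathbb B$. Going from fine to coarse, extract from every cell as many groups of 64 unused light atoms as possible.

At least $n/4$ atoms are grouped, and there are $O(\log n)$ grids. Hence the groups from one grid, of diameter $\rho_*\lesssim n^{-1/d}$, cover a set $A$ with $|A|\gtrsim n/\log n$. Let $\mu_A$ be the restriction of $\mu$ to $A$. If $\rho_*\ge t_1$, this grid is not the finest, so each of its cells contains fewer than $64\cdot2^d$ atoms of $A$. In that case, for large $n$,
$$\rho_*\le r,\qquad \mu_A(\text{any ball of radius }\rho_*)\le1/K.\tag{5}$$

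*Exceptional hyperplanes.* For powers of two with $t_1\le t\le\rho\le\rho_*$, call $g$ *$(t,\rho)$-exceptional* if
$$\mu_A(T(g,4\rho))>Km_t\log^2n\,\big(\mu_A(T(g,t))+m_t\big).\tag{6}$$
Thus a thin slab is nearly empty compared with the wider slab around it. Let $G_{t,\rho}$ be a maximal set of such hyperplanes with pairwise distances at least $\rho$.

*New weights.* To a function $f$ associate the vector $v_f=(p_if(x_i))_{x_i\in A}$. Let $V$ be spanned by the vectors of the following functions:

- the indicator of each group;
- $1_H$ and its products with the $d$ coordinate functions, for the $O(K)$ halfspaces $H$ given by (T2);
- $1_{\{g>0\}}$ for every $g$ in every $G_{t,\rho}$.

Apply (T1), taking as test functions $1_H$ and its products with the coordinates, for all open halfspaces $H$. These give $O(n^d)$ distinct vectors. Replace $p_i$ by $p_i(1+\xi_i)$ on $A$, and call the resulting measure $\nu$. Theorem 2 verifies the dimension condition in (T1).

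#### 3.2.2 Train the classifier and update online

The reductions are organized by the merge-and-reduce scheme [15]. Let $N$ bound the stream length, and put $n_1=\lfloor M/(2\log_2N+4)\rfloor$.

**Algorithm 1**

1. Give each arrival weight one and put it in the buffer of its class.
2. When a buffer holds $n_1$ arrivals, turn it into a block of level zero.
3. While a class has two blocks of the same level, merge them. Apply Sect. 3.2.1, rescaled to their total mass, until at most $n_1$ atoms remain. The result is a block of the next level.
4. To obtain a classifier, divide all stored weights by the number of arrivals and minimize $F_2$.

#### 3.2.3 Memory analysis

Between arrivals, each class has one buffer and at most $\log_2N+1$ blocks. At most $M$ weighted data points are therefore stored. Throughout the paper, memory means the state kept between arrivals; the computation within an update is unrestricted.

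## 4 Performance analysis

### 4.1 Features of dimension d

The first theorem limits the number of exceptional hyperplanes. Comparing incidences at two widths by Fourier analysis is the high–low method, which goes back to Roth; see [16, 17]. Here the test function has a variable number of vanishing moments, which handles concentrated measures in every dimension $d\ge3$.

**Theorem 1.** *Let $d\ge3$ and $K\ge2$. Define $r,t_1,m_t$ by (4), and let $t_1\le t\le\rho\le r$. Suppose a positive measure $\mu$ on $\mathbb B$ has mass at most one and gives mass at most $1/K$ to every ball of radius $\rho$. Let $G$ consist of at least $K$ hyperplanes with pairwise distances at least $\rho$. Write $I(a)$ for the average of $\mu(T(g,a))$ over $G$. Then*
$$I(4\rho)\lesssim Km_t\big(I(t)+m_t\log K\big).$$

**Proof.** Put $\beta=\frac{d-1}{d+1}$ and $\lambda=t/t_1\ge1$. Then
$$t_1=r^{1+\beta},\qquad Km_t=r^{-(d-1)/2}\lambda^{-1},\qquad Km_t^2=r\lambda^{-2}.\tag{7}$$

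*A Fourier bound.* Let $\mathbb E$ denote integration over $x$ with respect to $\mu$, over $g$ uniform in $G$, and over $\alpha,\alpha'$ uniform in $[1,2]$. Put
$$\zeta=\alpha\alpha'g(x)=\alpha(x,1)\cdot\alpha'(u,-s),\qquad W(\omega)=\mathbb E\,e^{i\omega\zeta}.$$
For $a\le1$, each of the vectors $\alpha(x,1)$ and $\alpha'(u,-s)$ has mass $\lesssim aK^{-1}\max\{1,(a/\rho)^d\}$ in any ball of radius $a$. Indeed, the scalar is confined to an interval of length $O(a)$, and $x$ or $g$ to a $d$-dimensional ball of radius $O(a)$.

Set $Y=t_1\rho^{-\beta}\in[t_1,1]$. By (T3),
$$|W(\omega)|\lesssim\begin{cases}|\omega|^{(d-1)/2}/K,&|\omega|\ge1/\rho,\\[2pt]\min\{1,(Y/(\rho|\omega|))^{(d+1)/2}\},&|\omega|\le1/\rho.\end{cases}\tag{8}$$
For $|\omega|<1$ this is the trivial bound, since $Y\ge\rho$.

*The test function.* Let $j$ be an integer with $0\le j\le j_0=\lceil(d-3)/2\rceil$. Fix a smooth, compactly supported $\varphi\ge0$ equal to one on $[-16,16]$. Fix smooth functions $\psi_0,\dots,\psi_j$ supported in $(-1,1)$, with $\int s^k\psi_l(s)\,ds=\delta_{kl}$ for $0\le k,l\le j$. Define
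$$\Phi(s)=\varphi(s/\rho)-\sum_{l=0}^j\Big(\int v^l\varphi(v)\,dv\Big)(\rho/t)^{l+1}\psi_l(s/t).$$
Since $|g(x)|\le|\zeta|\le4|g(x)|$,
$$I(4\rho)\le\mathbb E\,\Phi(\zeta)+O\big((\rho/t)^{j+1}\big)I(t).\tag{9}$$
By (7), $(\rho/t)^{j+1}\le(r/t)^{(d+1)/2}\le Km_t$. It remains to choose $j$ so that $\mathbb E\,\Phi(\zeta)\lesssim r\lambda^{-2}\log K$.

The moments of $\Phi$ of orders $0,\dots,j$ vanish, and $\int|s|^{j+1}|\Phi(s)|\,ds\lesssim\rho^{j+2}$. Taylor's formula and smoothness give, respectively,
$$|\widehat\Phi(\omega)|\lesssim\rho(\rho|\omega|)^{j+1},\qquad|\widehat\Phi(\omega)|\lesssim\rho(\rho/t)^j(1+t|\omega|)^{-d-2}.$$
Use the first estimate below frequency $1/\rho$ and the second above it. With $A_j=\rho(\rho/t)^j\lambda^{-(d+1)/2}$, Fourier inversion and (8) yield
$$\begin{aligned}|\mathbb E\,\Phi(\zeta)|&\lesssim A_j+\int_0^1v^{j+1}\min\{1,(Y/v)^{(d+1)/2}\}\,dv\\&\lesssim A_j+\big(Y^{j+2}+Y^{(d+1)/2}\big)\log K.\end{aligned}\tag{10}$$

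*The choice of $j$.* Because $d\ge3$,
$$Y^{(d+1)/2}=\rho(t_1/\rho)^{(d+1)/2}\le A_0\le r\lambda^{-2}.$$
Take the largest $j\le j_0$ with $A_j\le r\lambda^{-2}$. If $j=j_0$, then $Y^{j+2}\le Y^{(d+1)/2}$, and (10) gives the required bound.

Otherwise $A_{j+1}>r\lambda^{-2}$. With $Z=\rho/t_1$, this implies
$$Z^{j+2}>\frac r{t_1}\lambda^{j+1+(d-3)/2}\ge\big(\lambda^{(d+1)/2}/r\big)^\beta.$$
Also $Z\le r^{-\beta}\le\rho^{-\beta}$, so $Y=\rho^{1-\beta}/Z\le Z^{-1/\beta}$. Hence $Y^{j+2}\le r\lambda^{-(d+1)/2}\le r\lambda^{-2}$, and (10) again gives the required bound. ∎

**Theorem 2.** *For $d\ge3$ and large $n$, the reduction of Sect. 3.2.1 is well defined. It deletes $\gtrsim n/\log n$ atoms and gives a probability measure $\nu$ with*
$$\Delta(\mu,\nu)\le K^{-1/2-1/(2d)},\qquad\Lambda(\mu,\nu)\le4K^{-\gamma}.$$

**Proof.** If $|G_{t,\rho}|\ge K$, averaging (6) contradicts Theorem 1, which applies to $\mu_A$ by (5). There are $O(\log^2n)$ pairs $(t,\rho)$. Therefore
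$$\dim V\le|A|/64+O(K\log^2n)\le|A|/32,$$
and (T1) applies. It deletes at least $|A|/4$ atoms, keeps all weights nonnegative, and preserves the mass of every group. For each test function $f$ and each $f'$ with $v_{f'}\in V$,
$$\Big|\int f\,d(\nu-\mu)\Big|^2\lesssim\frac{\log n}n\int(f-f')^2\,d\mu_A.\tag{11}$$
By (T2), the last integral can be made at most $2r$. Thus $\Delta\lesssim\sqrt{r\log n/n}$, and for large $n$ we have $\Delta\le\sqrt{r/K}=r^{(d+1)/2}$. This is the first bound.

For the second, let $t$ be a power of two, let $g(x)=u\cdot x-s$, and put $H^\pm=\{g>\pm t\}$. We claim that
$$\nu(H^+)\le\mu(H^-)+m_t,\qquad\mu(H^+)\le\nu(H^-)+m_t.\tag{12}$$
Both inequalities hold whenever some set $U$ with $H^+\subset U\subset H^-$ on $\mathbb B$ satisfies $\mu(U)=\nu(U)$.

If $t<t_1$, then $m_t\ge\Delta$, which gives (12). If $t\ge\rho_*$, take $U$ to be $H^+$ together with all groups that meet it.

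Now let $t_1\le t<\rho_*$. We may assume $|s|\le2$, since otherwise $H^\pm$ are both empty or both full on $\mathbb B$. If $g$ is $(t,t)$-exceptional, some $g'\in G_{t,t}$ is at distance less than $t$ from $g$, and we take $U=\{g'>0\}$.

Otherwise, let $\rho\in[t,\rho_*]$ be the largest power of two for which $g$ is not $(t,\rho)$-exceptional. If $\rho<\rho_*$, choose $g'\in G_{t,2\rho}$ at distance less than $2\rho$ from $g$, and set $f'=1_{\{g'>0\}}$. If $\rho=\rho_*$, let $f'$ indicate the union of the groups contained in $H^\pm$. In both cases $f'$ agrees with $1_{H^\pm}$ on $A\setminus T(g,4\rho)$.

Put $h=\mu_A(T(g,t))+m_t$. By (11) and the failure of (6),
$$|(\nu-\mu)(H^\pm)|^2\lesssim\frac{K\log^3n}n\,m_th\le\frac{h^2}{\log n}.$$
For large $n$, both differences are thus at most $h\le\mu(H^-\setminus H^+)+m_t$. This proves (12).

Finally, for an arbitrary shift $t'$ in (3), apply (12) with a power of two $t\in(t'/4,t'/2]$. The error is at most $4K^{-\gamma}/t'$. ∎

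The next theorem converts the two errors into an excess objective.

**Theorem 3.** *Let $\mu_y$ and $\nu_y$, $y=\pm1$, be the class measures of $F_1$ and $F_2$. Suppose their masses agree in each class and total one. Put $\Delta=\sum_y\Delta(\mu_y,\nu_y)$ and $\Lambda=\sum_y\Lambda(\mu_y,\nu_y)\le2$. Then, with the last term read as zero when $\Lambda=0$,*
$$\mathcal E\le9C^2\Delta^2+(2C)^{3/2}\Lambda\big(1+\log(2/\Lambda)\big).$$

**Proof.** Write $(\hat w,\hat b)=(w_2^*,b_2^*)$.

*The weight vector.* By (2), $F_1-F_2$ is continuous and piecewise affine, with gradient of norm at most $3C\Delta$. Hence $(\hat w,\hat b)$ minimizes $F_1+3C\Delta\|\cdot-(\hat w,\hat b)\|$. It follows that $F_1$ has a subgradient $(e,e_0)$ of norm at most $3C\Delta$ at this point.

The subgradients of $F_1$ at $(\hat w,b)$ are the vectors
$$(\hat w,0)+\frac CN\sum_i\big((1+\tau)\alpha_i-a_{y_i}\big)(x_i,1),$$
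where $\alpha_i\in[0,1]$ is a subgradient of $(\cdot)_+$ at $\hat w\cdot x_i+b-y_i$. The last coordinate is nonnegative when all $\alpha_i=1$ and nonpositive when all $\alpha_i=0$.

Move $b$ and the $\alpha_i$ monotonically, changing the $\alpha_i$ continuously at the kinks, until this coordinate is zero. We reach a bias $b'$ and a subgradient $(e',0)$. All $\alpha_i$ move in the same direction and $\|x_i\|\le1$, so $\|e'-e\|\le|e_0|$. Thus $\|e'\|\le3\sqrt2\,C\Delta$. For all $(w,b)$,
$$F_1(w,b)\ge F_1(\hat w,b')+e'\cdot(w-\hat w)+\tfrac12\|w-\hat w\|^2\ge F_1(\hat w,b')-9C^2\Delta^2.\tag{13}$$

*The bias.* Let $h_j(b)=F_j(\hat w,b)$ and $R=\|\hat w\|$. If $R=0$, then $h_1=h_2$, and (13) finishes the proof. Otherwise, (2) shows that the left derivative of $h_1$ is
$$h_1'(b)=C(1+\tau)\sum_y\mu_y(\hat w\cdot x+b>y)-C\sum_ya_y\mu_y(\mathbb B).$$
The same formula holds for $h_2$ with $\nu_y$ in place of $\mu_y$.

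Suppose $b'>\hat b$; the other case is symmetric. We have $h_2'\ge0$ to the right of $\hat b$. Apply (3) to compare $h_1'(\hat b+Rt)$ with $h_2'$ at points decreasing to $\hat b$. Together with $|h_1'|\le C$, this gives
$$h_1'(\hat b+Rt)\ge-2C\min\{1,\Lambda/t\}\quad(0<t\le2),$$
and $h_1'(\hat b+Rt)\ge0$ for $t>2$. Integration yields
$$h_1(\hat b)-h_1(b')\le2CR\Lambda\big(1+\log(2/\Lambda)\big).$$
Combine this with (13) and $R\le\sqrt{2C}$. ∎

**Theorem 4.** *Let the features lie in the unit ball of $\mathbb R^d$, $d\ge3$. There is a constant $c_d$ such that, for $C>0$, $\tau\in[0,1]$, $N\ge2$ and $c_d\log N\le M\le N$, Algorithm 1 stores at most $M$ weighted data points and satisfies*
$$F_1(w_2^*,b_2^*)-F_1(w_1^*,b_1^*)\le c_d\big(C^{3/2}M^{-\gamma}+C^2M^{-1-1/d}\big)\log^{11}N.$$
*This holds for every minimizer of $F_2$, after each of the first $N$ arrivals of every stream. Since $\gamma<1+1/d$, the first term dominates for fixed $C$.*

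**Proof.** Every reduction acts on between $n_1$ and $2n_1$ atoms, so its parameter $K$ is at least some $K_0\gtrsim M/\log^5N$. By Theorem 2, each merge needs $O(\log N)$ reductions. The merges at one level concern disjoint parts of the data, and there are $O(\log N)$ levels. After normalization, subadditivity and the triangle inequalities of Sect. 3.1 give
$$\Delta\lesssim K_0^{-1/2-1/(2d)}\log^2N,\qquad\Lambda\lesssim K_0^{-\gamma}\log^4N.$$
Class masses are preserved, so Theorem 3 applies. The resulting powers of $\log N$ are $4+5(1+1/d)$ and $5+5\gamma$. Both are less than 11. ∎

The state can also be kept in $O(M\log N)$ bits. Round each arrival within $\mathbb B$ to precision $N^{-3}$. This changes $F_1$ by $O(C^{3/2}N^{-3})$ for $\|w\|\le\sqrt{2C}$. After each merge, round the weights to multiples of $N^{-5}$ while preserving their sum. Moving mass $\delta$ causes errors $\Delta,\Lambda=O(\delta)$, so the bound is unchanged up to its constant.

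### 4.2 The Gaussian kernel

Now let $k(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$, with inputs in $\mathbb B$. We combine moment matching on small groups [7, 8] with the spanning trees of Chazelle and Welzl [18].

**Theorem 5.** *For $d\ge3$ and $\sigma>0$ there are a constant $c=c(d,\sigma)$ and a deterministic reduction step with the following property. For $C>0$, $\tau\in[0,1]$, $N\ge3$ and $c\log N\le M\le N$, Algorithm 1 with this step stores at most $M$ weighted data points and satisfies, after each of the first $N$ arrivals,*
$$\mathcal E\le c\,C^{3/2}M^{-1/2-3/(2d)}\log^cN.$$

**Proof.** Constants here may depend on $\sigma$, and $\widetilde O$ hides powers of $\log n$. Let $\mathcal F$ consist of the functions $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le1$. For measures of equal mass put
$$\Omega(\mu,\nu)=\sup_{f\in\mathcal F,\ s\in\mathbb R}\Big|\int(f-s)_+\,d(\mu-\nu)\Big|.$$
Since $|f|\le1$, only $|s|\le1$ matters, and $s=-1$ controls $\int f\,d(\mu-\nu)$. By (2), $|F_1-F_2|\le3C\|w\|\sum_y\Omega(\mu_y,\nu_y)$. Hence $\mathcal E\lesssim C^{3/2}\sum_y\Omega(\mu_y,\nu_y)$.

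The error $\Omega$ is a seminorm of $\mu-\nu$. As in Theorem 4, it therefore suffices to delete a constant fraction of the $n$ atoms of a probability measure with $\Omega=\widetilde O(n^{-1/2-3/(2d)})$.

*A finite family.* Each $f\in\mathcal F$ is $1/\sigma$-Lipschitz and extends to an entire function with $|f(z)|\le e^{\|\operatorname{Im}z\|^2/\sigma^2}$. By Cauchy's estimates, its Taylor polynomial of degree $D=O(\log n)$ is within $n^{-3}$ of it on $\mathbb B$. A volume argument in the space of these polynomials gives a family $\mathcal P$ of degree at most $D$ with $\log|\mathcal P|=\widetilde O(1)$. It can be chosen so that every $f-s$ with $|s|\le1$ is within $n^{-2}$ of a member, and every member is within $n^{-2}$ of some such $f-s$. Let $\mathcal P'$ consist of $\mathcal P$ and the coordinate functions minus constants from $n^{-1}\mathbb Z\cap[-1,1]$.

*A path with few crossings.* Say that $P$ separates two atoms if it is positive at exactly one of them. Give all members of $\mathcal P'$ weight one, and start with the light atoms.

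When $l\ge2$ atoms remain, some pair is separated by only an $O(Dl^{-1/d}\log n)$ fraction of the weight. To see this, sample $m=\lfloor c'l^{1/d}/D\rfloor$ members according to weight, with $c'$ small. The claim is trivial if $m=0$. Otherwise (T4) leaves some pair unseparated. With positive probability, however, the sample separates every pair whose fraction exceeds $2\log n/m$.

Join a pair with small fraction, double the weights of the members that separate it, and remove one of its atoms. Repeating this builds a spanning tree. The final total weight is at most $|\mathcal P'|\exp(O(Dn^{1-1/d}\log n))$, so each member separates $\widetilde O(n^{1-1/d})$ edges. A traversal of the tree gives a path on which each member separates at most $\chi=\widetilde O(n^{1-1/d})$ edges.

*The reduction.* Cut the path into consecutive groups of $64\binom{D+d}d$ atoms, ignoring an incomplete last group. A group of diameter $\delta$ is split by at least $n\delta/\sqrt d-1$ of the $O(n)$ coordinate functions. The diameters therefore sum to $O(\chi)$, and half of the groups have diameter $\widetilde O(n^{-1/d})$. Let $A$ be their union.

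Apply (T1) on $A$, with $V$ generated by the polynomials of degree at most $D$ restricted to single groups. Then $\dim V\le|A|/64$. Use the test functions $P_+$ for $P\in\mathcal P$. On a group that $P$ does not split, $P_+$ is a polynomial. On each of the at most $\chi$ other groups, $P_+=\widetilde O(n^{-1/d})$ by the Lipschitz bound. The error for $P_+$ is thus
$$\widetilde O\big(n^{-1}\sqrt\chi\,n^{-1/d}\big)=\widetilde O\big(n^{-1/2-3/(2d)}\big).$$
Passing from $P$ to $f-s$ adds at most $2n^{-2}$. At least $|A|/4\gtrsim n$ atoms are deleted. ∎

### 4.3 A lower bound for all one-pass algorithms

The hard data are rational points with varying denominators. Points and hyperplanes of bounded height are a familiar source of incidence examples [19]. The mean-square estimate in the next proof follows Alexander's method [20].

Call an affine function *of type $j$* if it has the form
$$g(x)=x_j+\sum_{i\ne j}v_ix_i+v_0,\qquad|v_i|\le1\ \ (i\ge1),\quad|v_0|\le d.$$

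**Theorem 6.** *Let $d\ge3$. There is $c_1>0$ such that, for each large integer $J$, there are a set $X\subset[0,1]^d$ of size $n\asymp J^{d+1}$, a family $\mathcal G$ of $n^{O(1)}$ functions of types $1,\dots,d$, and a number $t\asymp n^{-2/(d+1)}/\log n$ with these properties.*

1. *No $g\in\mathcal G$ takes a value in $(0,t)$ on $X$.*
2. *For each $Z\subset X$, at most $2^{n/2}$ sets $Z'\subset X$ satisfy*
$$\big||Z\cap\{g>0\}|-|Z'\cap\{g>0\}|\big|\le c_1n^{1/2-1/(2d)}\quad\text{for all }g\in\mathcal G.$$

**Proof.** Dirichlet's theorem gives, for $v\in\mathbb R^d$ and an integer $Q\ge1$, a positive integer $q\le Q$ and $p\in\mathbb Z^d$ with $\|qv-p\|_\infty\le Q^{-1/d}$. In a box with integer endpoints, a given $q$ serves at most a fraction $2^d/Q$ of all $v$.

Take $Q=J$. The denominators $q\le J/2^{d+1}$ serve at most half of $[0,1]^d$. The rest lies within $r=2^{d+1}J^{-1-1/d}$, in the maximum norm, of rational points of the cube with denominator at most $J$. Let $X$ be a maximal $r$-separated subset of these rational points. Volume comparison gives $n\asymp r^{-d}\asymp J^{d+1}$.

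Now take $Q=\lceil J\log J\rceil$. Let $\mathcal G$ contain the functions of all types whose coefficients have a common denominator at most $Q$. A nonzero value of such a function on $X$ has absolute value at least $t=1/(QJ)$. This proves property 1.

*Real hyperplanes.* Choose the type and coefficients of $g$ uniformly. For $z\in\mathbb R^X$ put $(Rz)(g)=\sum_{g(x)>0}z_x$, with the norm of $L^2$. Our distribution dominates a constant multiple of the motion-invariant measure on hyperplanes meeting the cube. Under that measure, the hyperplanes separating $x$ from $x'$ have mass proportional to $\|x-x'\|$. Hence, when $\sum z_x=0$,
$$\|Rz\|^2\gtrsim-\sum_{x,x'}z_xz_{x'}\|x-x'\|=\frac1{\sqrt\pi}\int_0^\infty\sum_{x,x'}z_xz_{x'}e^{-\|x-x'\|^2/a^2}\,da\gtrsim r\|z\|^2.\tag{14}$$
For the last step, the integrand is nonnegative by positive definiteness. When $a$ is below a small multiple of $r$, diagonal dominance makes it at least $\|z\|^2/2$.

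*Rational hyperplanes.* Round $g$ to $g'\in\mathcal G$ by Dirichlet's theorem, using the least admissible $q$. Each coefficient changes by at most $\epsilon(g)=Q^{-1/d}/q$. With $\delta=(\log J)^{-1/(2d)}$,
$$\mathbb E\,\epsilon(g)\lesssim Q^{-1-1/d}\log Q\lesssim\delta^2r.$$
A point can change sides only if $|g(x)|\le d\,\epsilon(g)$. The functions with $\epsilon(g)\le\delta r$ contribute $O(\delta rn)$ such points in expectation, because $v_0$ is uniform. For any other $g$, separation bounds their number by $O((\epsilon(g)+r)n)=O(\epsilon(g)n/\delta)$.

Let $(R'z)(g)=(Rz)(g')$. We have shown that the squared Hilbert–Schmidt norm of $R-R'$ is $O(\delta rn)=o(rn)$. By (14) and the min–max principle, all but $o(n)$ singular values of $R'$ are $\gtrsim\sqrt r$. Thus some subspace $V$ of dimension $o(n)$ satisfies
$$\|R'z\|\gtrsim\sqrt r\operatorname{dist}(z,V)\quad\text{for all }z.$$

For a set $Z'$ as in property 2, the vector $1_{Z'}-1_Z$ is therefore within $O(c_1\sqrt n)$ of $V$. All such vectors are covered by $2^{o(n)}$ balls of radius $O(c_1\sqrt n)$. Two sets whose vectors share a ball differ in $O(c_1^2n)$ elements. For small $c_1$, each ball thus accounts for at most $2^{n/4}$ sets. This proves property 2. ∎

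**Theorem 7.** *Fix $d\ge3$, $C>0$, $\tau\in[0,1]$, and either the linear kernel or a Gaussian kernel on $\mathbb B$. Let $S$ be large and $N\ge S^5$. Suppose a randomized one-pass algorithm keeps at most $S$ bits and, on every stream of length $N$, returns with probability at least $2/3$ a pair $(w,b)$ with $F_1(w,b)\le\min F_1+\eta$. Then*
$$\eta\ge c\,S^{-\gamma}\log^{-6}S,$$
*where $c>0$ depends only on the fixed parameters.*

**Proof.** Constants in this proof may depend on all the fixed parameters. The first part of a stream will encode a subset of $X$. The second part will make the optimal bias reveal a halfspace count.

*Anchor points.* We need $z_0,\dots,z_d\in\mathbb B$ such that
$$\Psi(x)=\big(k(z_i,x)-k(z_0,x)\big)_{i=1}^d$$
has a continuous right inverse near some $\psi^*$ with $\psi_1^*>\max_i\Psi_1(z_i)$. Let $\mathbf e_i$ be the coordinate vectors. For the linear kernel, take $z_0=0$, $z_i=\mathbf e_i/2$ and $\psi^*=3\mathbf e_1/8$.

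For the Gaussian kernel, take $z_0=0$ and $z_i=h\mathbf e_i$. As $h\to0$, the map $\sigma^2\Psi/h$ converges in $C^1(\mathbb B)$ to $x\,e^{-\|x\|^2/(2\sigma^2)}$. At $x^*=\min\{1,\sigma\}\mathbf e_1/2$, this limit has an invertible derivative and a positive first coordinate. Also $\Psi_1(z_i)/h\to0$. A small fixed $h$ and $\psi^*=\Psi(x^*)$ therefore work.

*Placing the points.* Take $X,\mathcal G,t$ from Theorem 6, with $n\asymp S\log S$ and the lower implied constant large. Put $\kappa=\log^{-3}n$, and fix small constants $\delta,c_0>0$. For each type $j$, write $x_{-j}$ for $x$ without coordinate $j$. For $\xi\in[-\delta,\delta]^X$, define
$$\iota(x)=\Psi^{-1}\big(\psi^*+(\delta^2x_j+\xi_x,\ \delta x_{-j})\big),\qquad\Gamma=\frac{C\kappa\tau}{2n}\sum_{x\in X}\big(\phi(\iota(x))-\phi(z_0)\big).$$
Since $\|\Gamma\|\le C\kappa=o(1)$, Brouwer's theorem gives a $\xi$ with $c_0\xi_x=\langle\Gamma,\phi(\iota(x))\rangle$ for every $x$. Fix one such placement for each $j$.

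For $g\in\mathcal G$ of type $j$, let $(u_1,\dots,u_d)=(1,\delta v_{-j})$, where $v_{-j}$ lists its coefficients of $x_{-j}$. Put
$$w_0=c_0\sum_{i=1}^du_i\big(\phi(z_i)-\phi(z_0)\big)-\Gamma.$$
By the choice of $\xi$, there is $b_0$ such that
$$\langle w_0,\phi(\iota(x))\rangle+b_0=1+c_0\delta^2\big(g(x)-t/2\big)\qquad(x\in X).\tag{15}$$
At an anchor the corresponding value is $1+c_0(\Psi_1(z_i)-\psi_1^*+O(\delta))+o(1)$. For small $\delta$, this is below one by a constant. For small $c_0$, all these values are positive.

Let $\theta=c_0\delta^2t/4$ and $U=\{(w,b):\|w-w_0\|+|b-b_0|\le\theta\}$. By (15) and property 1, the loss at every placed point and every anchor is affine on $U$, for either label. Write $\bar\phi=(\phi,1)$. The gradients of these losses are:

- $\bar\phi$ for a negative label;
- $-\bar\phi$ for a positive anchor;
- $\ell_x\bar\phi(\iota(x))$ for a positive placed point, where $\ell_x=\tau$ if $g(x)>0$ and $\ell_x=-1$ otherwise.

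*The stream.* We specify multiplicities as fractions of $N$. For $Z\subset X$, the first part contains each $\iota(x)$, $x\in Z$, with label $+1$ and weight $\kappa/n$. It depends only on $Z$ and $j$.

The second part depends on $g$, $|Z|$ and an integer $a$ with $|a|\le\sqrt n\log n$. It contains every $\iota(x)$ with $x\in X$ and $g(x)\le0$, with label $-1$ and weight $(1+\tau)\kappa/(2n)$. It also contains anchors, with labels and weights chosen to contribute
$$-c_0\sum_{i=1}^du_i\big(\bar\phi(z_i)-\bar\phi(z_0)\big)-C\kappa\Big(\frac\tau2+\frac an\Big)\bar\phi(z_0)$$
to the gradient of $F_1$. The total weight so far is $O(c_0/C+\kappa)<1$. Fill the stream with equally many positive and negative copies of $z_0$, whose gradients cancel. Rounding to integer multiplicities changes the gradient by $O(n/N)=O(n^{-3})$.

On $U$, the gradient of $F_1$ is then $(w-w_0+e,\,e_0)$, where
$$(e,e_0)=\frac{C\kappa}n\big(\Sigma_g-a\bar\phi(z_0)\big)+O(n^{-3}),\qquad\Sigma_g=\sum_{x\in X}\big(1_Z(x)-\tfrac12\big)\ell_x\bar\phi(\iota(x)).\tag{16}$$
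The last coordinate of $\Sigma_g$ is
$$D_g=(1+\tau)|Z\cap\{g>0\}|-|Z|-\tfrac12\sum_x\ell_x.\tag{17}$$

Call $Z$ *typical* if $\|\Sigma_g\|\le\sqrt n\log n$ for all $g\in\mathcal G$. For a uniformly random $Z$, each norm has mean at most $\sqrt n$ and changes by at most $\sqrt2$ when one element is switched. The bounded differences inequality and a union bound show that at least half of all sets are typical. For these sets $\|e\|=O(n^{-1/2}\log^{-2}n)$. Since $d\ge3$, this is at most $\theta/2$ for large $n$.

*Reading the bias.* Let $Z$ be typical. At $(w_0-e,b_0)$ the gradient is $(0,e_0)$. If $e_0>0$, convexity gives $F_1(w,b)\ge F_1(w_0-e,b_0)$ whenever $b\ge b_0$. On the other hand,
$$F_1(w_0-e,b_0-\theta/2)=F_1(w_0-e,b_0)-e_0\theta/2.$$
Thus every pair with excess less than $e_0\theta/2$ has $b<b_0$. The case $e_0<0$ is symmetric.

Put $m=\frac13c_1n^{1/2-1/(2d)}$, and suppose that
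$$\eta<\frac{C\kappa m\theta}{4n}.\tag{18}$$
By (16), a correct output reveals the sign of $D_g-a$ whenever $|D_g-a|\ge m$.

For each type, run $O(\log n)$ independent copies of the algorithm on the first part. Continue them on each of the $n^{O(1)}$ second parts, and take majority votes. For each typical $Z$, all the required signs are then correct with probability at least $1/2$. Fix the randomness so that they are correct for at least $2^n/4$ typical sets.

Suppose two of these sets have the same size and produce the same memory states after the first part. They receive the same answers, so their values of $D_g$ differ by at most $2m+1\le3m$ for every $g$. By (17) and property 2, at most $2^{n/2}$ sets share a size and a list of states. Hence
$$2^n/4\le(n+1)\,2^{O(S\log n)}\,2^{n/2}.$$
This is false by the choice of $n$. So (18) fails, and
$$\eta\gtrsim n^{-\gamma}\log^{-4}n\gtrsim S^{-\gamma}\log^{-6}S.\qquad∎$$

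## 5 Comparison of guarantees

Table 1 lists error exponents for the linear kernel with fixed $C$. A larger exponent means a smaller error at the same memory.

**Table 1** Error exponents, up to logarithmic factors

| Guarantee | General $d\ge3$ | $d=3$ | $d=5$ | $d=12$ |
|---|---|---|---|---|
| Random sampling | $1/2$ | 0.500 | 0.500 | 0.500 |
| Objective estimation [7] | $\frac12+\frac3{2d}$ | 1.000 | 0.800 | 0.625 |
| Theorem 4, optimal by Theorem 7 | $\frac12+\frac1{2d}+\frac2{d+1}$ | 1.167 | 0.933 | 0.696 |

Equivalently, on sufficiently long streams the memory needed for excess $\eta$ is
$$\eta^{-2d(d+1)/(d^2+6d+1)}$$
bits, up to powers of $\log N$. For $d\ge5$ this is polynomially more than the $O(1/\eta)$ points that suffice for the hinge loss with a regularized bias [6].

For the Gaussian kernel we can compare with [1] at equal size. Suppose $\|\phi(x)-\sum_l\alpha_l\phi(x_l)\|^2\le\varepsilon$, where the $x_l$ are hull vertices and the $\alpha_l$ are convex weights. Taking the inner product with $\phi(x)$ gives $1-\sum_l\alpha_lk(x,x_l)\le\sqrt\varepsilon$. For small $\varepsilon$, some vertex therefore lies within $O(\varepsilon^{1/4})$ of $x$.

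If the data are $\varepsilon^{1/4}$-dense in $\mathbb B$, it follows that the hull has $M\gtrsim\varepsilon^{-d/4}$ vertices, with a constant depending on $d$ and $\sigma$. With the same $M$, provided $M\ge c\log N$, Theorem 5 gives
$$\mathcal E=O\big(C^{3/2}\varepsilon^{(d+3)/8}\log^cN\big).$$
For the twelve input features used in [1], the power of $\varepsilon$ rises from $1/2$ to $15/8$.

## 6 Conclusion

For the online pinball SVM with a free bias and bounded features of fixed dimension $d\ge3$, the optimal worst-case error exponent is $\frac12+\frac1{2d}+\frac2{d+1}$. A deterministic weighted subset of the data attains it, and no randomized summary improves it. For the Gaussian kernel our two bounds do not meet: their exponents differ by $\frac{d-1}{d(d+1)}$. Closing this gap, settling feature dimension two, and finding a fast implementation of the reduction are left open.

## References

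1. Gu X, Ni T, Fan Y, Wang W (2020) Scalable kernel convex hull online support vector machine for intelligent network traffic classification. Ann Telecommun 75:471–486
2. Huang X, Shi L, Suykens JAK (2014) Support vector machine classifier with pinball loss. IEEE Trans Pattern Anal Mach Intell 36:984–997
3. Nandan M, Khargonekar PP, Talathi SS (2014) Fast SVM training using approximate extreme points. J Mach Learn Res 15:59–98
4. Alishahi M, Phillips JM (2024) No dimensional sampling coresets for classification. arXiv:2402.05280
5. Alishahi M, Munteanu A, Omlor S, Phillips JM (2026) Optimal dimension-free sampling for regularized classification. arXiv:2605.23726
6. Andoni A, Burns C, Li Y, Mahabadi S, Woodruff DP (2020) Streaming complexity of SVMs. arXiv:2007.03633
7. Li Y, Lin H, Woodruff DP (2022) The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. arXiv:2211.07132
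8. Matoušek J (1996) Improved upper bounds for approximation by zonotopes. Acta Math 177:55–73
9. Phillips JM, Zheng Y (2015) Subsampling in smoothed range spaces. arXiv:1510.09123
10. Karnin Z, Liberty E (2019) Discrepancy, coresets, and sketches in machine learning. arXiv:1906.04845
11. Matoušek J (1999) Geometric discrepancy: an illustrated guide. Springer
12. Lovett S, Meka R (2015) Constructive discrepancy minimization by walking on the edges. SIAM J Comput 44:1573–1582. Theorem numbering as in arXiv:1203.5747
13. Bombieri E, Iwaniec H (1986) On the order of $\zeta(\frac12+it)$. Ann Scuola Norm Sup Pisa Cl Sci 13:449–472
14. Matoušek J (2002) Lectures on discrete geometry. Springer
15. Bentley JL, Saxe JB (1980) Decomposable searching problems I: static-to-dynamic transformation. J Algorithms 1:301–358
16. Guth L, Solomon N, Wang H (2019) Incidence estimates for well spaced tubes. Geom Funct Anal 29:1844–1863
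17. Cohen A, Pohoata C, Zakharov D (2024) Lower bounds for incidences. arXiv:2409.07658
18. Chazelle B, Welzl E (1989) Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput Geom 4:467–489
19. Brass P, Knauer C (2003) On counting point-hyperplane incidences. Comput Geom 25:13–20
20. Alexander R (1990) Geometric methods in the study of irregularities of distribution. Combinatorica 10:115–136
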